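# The small parameter limit of partially observed risk-sensitive control in continuous time: a staircase of games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the small noise limit of finite-horizon risk-sensitive control for partially observed diffusions with bounded, regular coefficients and independent, nondegenerate noises. If the sensor noise does not depend on the state, the value converges to that of the output feedback game obtained formally by James, Baras and Elliott. If it does, the limit can be a different game, in which the controller also sees certain functions of the state. Assuming that these functions have a triangular form, we show that, for noise intensity $\varepsilon$ and sampling period $\Delta$, the limit runs through a sequence of such games. The changes take place at $\Delta\asymp\varepsilon,\varepsilon^3,\varepsilon^7,\dots$, and the last game is the limit under continuous observation. An example shows that each of these changes can occur.

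## 1 Introduction

Since the work of Jacobson [10] on linear quadratic models, risk-sensitive control has been regarded as a stochastic counterpart of worst-case design. For nonlinear systems the link is a small parameter limit: the noise and the risk tolerance vanish together, and the optimal cost tends to the value of a deterministic game. For completely observed diffusions this was proved in [9, 12]. Recent work on path-dependent systems includes [4, 5].

Under partial observation the corresponding statement, proposed by Whittle [18], has been proved in discrete time. James, Baras and Elliott [15] treated additive Gaussian noise. Albertini and Dai Pra [1] covered a much larger class, including sensors whose noise intensity depends on the state; see [2] for an infinite horizon.

In continuous time the limit was derived formally in [14], from a Hamilton–Jacobi equation in infinite dimensions, and the lack of a proof is pointed out in [1]. There are rigorous asymptotics for the filter [13, 16] and for the cost of a given control (see the introduction of [1], and also [3]). They do not allow one to exchange the limit with the infimum over controls, because a control may vary with the noise level and react to the finest details of the observation. We know of no proof that the optimal value converges.

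We give such a proof here, and we show that those details can change the limit. The model is

$$
\begin{aligned}
dX_t&=b(X_t,u_t)\,dt+\sqrt\varepsilon\,\sigma(X_t)\,dW_t,\\
dY_t&=h(X_t,u_t)\,dt+\sqrt\varepsilon\,\gamma(X_t)\,dW'_t,
\end{aligned}\tag{1.1}
$$

for $t\in[0,T]$, with independent Brownian motions $W,W'$. The coefficients are bounded and regular, and $\sigma,\gamma$ have bounded inverses (Assumption A). The initial state has density proportional to $e^{-H_0/\varepsilon}$. The controller sees $Y$ at the multiples of $\Delta$, or at all times if $\Delta=0$, and minimizes

$$
J^\varepsilon(u)=\varepsilon\log E\,e^{G(X;u)/\varepsilon},\qquad G(x;u)=\int_0^Tg(x_t,u_t)\,dt+g_T(x_T).\tag{1.2}
$$

Let $V^{\varepsilon,\Delta}$ be the infimum. The deterministic system associated with (1.1) has dynamics and payoff

$$
\dot x=b+\sigma w,\quad \dot y=h+\gamma v,\qquad G(x;u)-H_0(x_0)-\tfrac12\int_0^T(|w|^2+|v|^2)\,dt.\tag{1.3}
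$$

Let $\Phi_1$ list the entries of $\gamma\gamma^\top$. Obtain $\Phi_{k+1}$ by adding to $\Phi_k$ the functions $\nabla f^\top\sigma\sigma^\top\nabla f'$, where $f,f'$ are components of $\Phi_k$. Let $V_k$ be the value of the game (1.3) when the controller sees $y$ and $\Phi_k(x)$. In $V_0$ it sees only $y$. If the maps $\Phi_k$ have a triangular form (Assumption B), our main result is that

$$
V^{\varepsilon,\Delta}\longrightarrow V_k\qquad\text{when}\qquad \varepsilon^{2^{k+1}-1}\ll\Delta\ll\varepsilon^{2^k-1}.\tag{1.4}
$$

Under the same assumption the sequence $V_k$ is constant from some index $m$ on, and $V^{\varepsilon,0}\to V_m$.

For constant $\gamma$, Assumption B holds with $m=0$, and we obtain the limit of [14]. For state-dependent $\gamma$ the numbers $V_0,\dots,V_m$ can all be different. So the continuous-time analogue of the theorem of [1] is false for that class of sensors. We do not identify the limit at the thresholds themselves.

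The exponents arise as follows. Suppose that one noisy reading of $\Phi_j(X)$ is available per time $\ell_{j-1}$, with $\ell_0=\Delta$. Averaging over a time $\ell$ leaves an error $\sqrt{\ell_{j-1}/\ell}$, while the state moves by $\sqrt{\varepsilon\ell}$. The two are comparable at $\ell_j=\sqrt{\ell_{j-1}/\varepsilon}$, and on this scale one obtains readings of $\Phi_{j+1}(X)$. A function is known at the large deviation scale once there are many more than $1/\varepsilon$ readings of it per unit time.

It is known that the quadratic variation of $Y$ reveals $\gamma\gamma^\top(X)$ [6]. The first step of the above recursion is familiar from the estimation of the volatility of volatility [17], and our statistics use local averaging in the spirit of [11]. Joint limits of small noise and fast sampling, for a fixed feedback, are studied in [8]. The main new step is the lower bound, which has to hold against all controls at once. We construct a single observation process that finitely many hidden trajectories can each produce at their deterministic cost. No dynamic programming equation in infinite dimensions is used.

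Section 2 defines the games, and Section 3 gives two finite approximations of them. Section 4 contains the main theorem and an example. Section 5 treats constant sensor noise. Two routine proofs are in the Appendix.

## 2 Preliminary notions

Let $U$ be a compact metric space. The following assumption is in force throughout.

**ASSUMPTION A**

1. The maps $b:\mathbb R^n\times U\to\mathbb R^n$ and $h:\mathbb R^n\times U\to\mathbb R^d$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$.
2. The square matrices $\sigma(x),\gamma(x)$ are smooth, bounded with all their derivatives, and have bounded inverses.
3. The functions $g$ and $g_T$ are bounded and continuous.
4. $H_0$ is continuous, $\min H_0=0$, and $H_0(x)\ge c|x|^2-C$ for some $c,C>0$.

Put $A=\sigma\sigma^\top$ and $a=\gamma\gamma^\top$. The stochastic problem and the games depend on $\sigma,\gamma$ only through $A,a$. We therefore take $\sigma,\gamma$ to be the lower triangular Cholesky factors, which again satisfy part 2. The letters $c,C$ denote constants that do not depend on $\varepsilon$, $\Delta$ or the control.

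**Definition 2.1** Let $\Gamma(f,f')=\nabla f^\top A\nabla f'$. Let $\mathcal F_0=\emptyset$, let $\mathcal F_1$ be the set of entries of $a$, and put

$$\mathcal F_{j+1}=\mathcal F_j\cup\{\Gamma(f,f'):f,f'\in\mathcal F_j\},\qquad j\ge1.$$

We write $\Phi_j$ for the vector of the functions in $\mathcal F_j$.

These functions are bounded with all their derivatives. The next assumption is used only where stated.

**ASSUMPTION B** There are integers $0=n_0\le n_1\le\dots\le n$ such that, for every $j$,

$$\Phi_j(x)=\Phi_j(x')\iff\pi_jx=\pi_jx',$$

where $\pi_j$ is the projection on the first $n_j$ coordinates. We let $m$ be the first index from which $n_j$ is constant.

Near a point where all the $\Phi_j$ have constant rank, the rank theorem provides local coordinates of this kind. Assumption B requires them globally. The following lemma is proved in the Appendix.

**Lemma 2.2** *Under Assumption B, $\gamma$ depends only on $\pi_1x$, and the first $n_j$ rows of $\sigma$ depend only on $\pi_{j+1}x$.*

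We now define the games. A deterministic control is a measurable map $u:[0,T]\to U$, up to null sets. The distance between two controls is $\int\mathrm{dist}(u_t,u'_t)\,dt$. Write $\|\cdot\|$ for the norm of $L^2(0,T)$. Let $\mathcal P$ be the space of absolutely continuous pairs $(x,y)$ with $y_0=0$ and finite norm $|x_0|+\|\dot x\|+\|\dot y\|$. On $\mathcal P$ put

$$
H(x,y;u)=H_0(x_0)+\tfrac12\|\sigma(x)^{-1}(\dot x-b(x,u))\|^2+\tfrac12\|\gamma(x)^{-1}(\dot y-h(x,u))\|^2 .
$$

Set $H=+\infty$ off $\mathcal P$. The payoff in (1.3) is $J(x,y;u)=G(x;u)-H(x,y;u)$. We use three standard consequences of Assumption A.

- **(P1)** $J\to-\infty$ as the norm of $(x,y)$ tends to infinity, uniformly in $u$.
- **(P2)** For fixed $u$, the sets $\{J\ge\text{const}\}$ are compact in the uniform topology.
- **(P3)** $J$ is uniformly continuous in $u$, uniformly on bounded subsets of $\mathcal P$.

**Definition 2.3** Let $\Phi$ be a continuous vector-valued map on $\mathbb R^n$. The *observation* of $(x,y)\in\mathcal P$ is the path $(y,\Phi(x))$. A *strategy* is a map $\alpha$ from $\mathcal P$ to controls with the following property, for some $N$ and $\tau=T/N$. The restriction of $\alpha(x,y)$ to $[i\tau,(i+1)\tau)$, called its $i$-th *piece*, depends only on the observation on $[0,i\tau]$, and the piece with $i=0$ is fixed. We put

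$$V(\Phi)=\inf_\alpha\sup_{(x,y)\in\mathcal P}J(x,y;\alpha(x,y)),\qquad V_k=V(\Phi_k).$$

We call the maximizing player nature. The value is finite, since nature may stay at rest at a zero of $H_0$. It depends only on the level sets of $\Phi$. Thus $V_0\ge V_1\ge\dots\ge V(\mathrm{id})$, where $V(\mathrm{id})$ is the value under state feedback. Under Assumption B we have $V_k=V(\pi_k)$.

## 3 Finite approximations of the games

We show that the controller needs only finitely many inexact measurements, and that nature needs only finitely many hidden disturbances.

Given $N$ and $\nu$, put $\tau=T/N$ and $\delta=\tau/\nu$. A *record* is a sequence $r=(r_1,\dots,r_{N\nu})$ of vectors with rational coordinates. It *fits* $(x,y)$ if

$$|r_l-(y_{l\delta},\Phi(x_{l\delta}))|\le1/\nu\quad\text{for all }l.$$

**Proposition 3.1** (Robustness). *Let $v>V(\Phi)$. There are $N,\nu$ and a map $\beta$ from records to a finite set of step controls such that:*

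*i) the $i$-th piece of $\beta(r)$ depends only on $r_1,\dots,r_{i\nu}$;*

*ii) $J(x,y;\beta(r))<v$ whenever $r$ fits $(x,y)$.*

*Proof.* Take a strategy $\alpha$, with $N$ pieces, whose worst payoff is less than $v$. Let $\mathcal U$ be an enumerated, countable, dense set of step pieces. By (P1) and (P3) we may assume that all pieces of $\alpha$ belong to $\mathcal U$. Call its initial piece $\alpha_0$.

For $u=(u_0,\dots,u_{N-1})\in\mathcal U^N$, let $K_N(u)$ be the set of observations of paths with $J(\cdot;u)\ge v$. It is compact by (P2). For $1\le i<N$, let $K_i(u_0,\dots,u_{i-1})$ consist of the paths on $[0,i\tau]$ that, for every $u_i\in\mathcal U$, have an extension in $K_{i+1}(u_0,\dots,u_i)$.

The set $K_1(\alpha_0)$ is empty. Otherwise we could extend one of its elements step by step, always taking the piece prescribed by $\alpha$. This would give a path with payoff at least $v$ against $\alpha$.

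Define sets of records in the same way. Let $K_N^\nu(u)$ consist of the records that fit some path with $J(\cdot;u)\ge v$. Let $K_i^\nu(u_0,\dots,u_{i-1})$ consist of the sequences $(r_1,\dots,r_{i\nu})$ that have an extension in $K^\nu_{i+1}(u_0,\dots,u_i)$ for each of the first $\nu$ elements $u_i$ of $\mathcal U$. We view a record as the step function equal to $r_l$ on $((l-1)\delta,l\delta]$.

*Claim.* If $r^\nu\in K_i^\nu(u_0,\dots,u_{i-1})$ for infinitely many $\nu$, then a subsequence converges uniformly to an element of $K_i(u_0,\dots,u_{i-1})$.

For $i=N$ this follows from the compactness, and hence equicontinuity, of $K_N(u)$. Suppose that it holds for $i+1$. Extending the $r^\nu$ with the first element of $\mathcal U$, we find a subsequence that converges to some path $o$. Now take any $u_i\in\mathcal U$. For large $\nu$ in this subsequence, $r^\nu$ has an extension in $K_{i+1}^\nu(u_0,\dots,u_i)$. A further subsequence of these extensions converges to an element of $K_{i+1}(u_0,\dots,u_i)$, which extends $o$. This proves the claim.

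Hence $K_1^\nu(\alpha_0)=\emptyset$ for some $\nu$. Let $\beta$ start with $\alpha_0$. If at time $i\tau$ the record is outside $K_i^\nu$, choose the first $u_i$ for which none of its extensions is in $K_{i+1}^\nu$. This piece is among the first $\nu$. At the end, $r\notin K_N^\nu(\beta(r))$, which is ii). ∎

The point of the next result is that $R$ and $M$ do not depend on how often the controller acts.

**Proposition 3.2** (Finite reduction). *Let $\pi$ be the projection on the first $n'$ coordinates, where $0\le n'\le n$, and let $0<\eta<1$. There are $R$ and $M$ with the following property. For every $N$ and every finite set $\mathcal U$ of pieces of length $\tau=T/N$, there are paths $(x^{u,\theta},y^u)\in\mathcal P$, indexed by $u\in\mathcal U^N$ and $1\le\theta\le M$, such that:*

*i) their norms are at most $R$;*

*ii) $z^u=\pi x^{u,\theta}$ does not depend on $\theta$;*

*iii) their restrictions to $[0,(i+1)\tau]$ depend only on $\theta,u_0,\dots,u_i$;*

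*iv) $\max_\theta J(x^{u,\theta},y^u;u)\ge V(\pi)-\eta$ for every $u$.*

*Proof.* Consider a game of $N$ rounds. In round $i$ the controller chooses $u_i\in\mathcal U$, and then nature extends the observation $(y,\pi x)$ to $[0,(i+1)\tau]$. Nature wins if the final observation comes from a path with $J(\cdot;u)>V(\pi)-\eta/2$.

By Definition 2.3 the controller has no winning strategy. A game of perfect information and finite length is determined, by backward induction, so nature has one. Let $(y^u,z^u)$ be its reply to $u$, and let $x=(z^u,q)$ be a path that witnesses the win. By (P1), the norms of these paths have a bound independent of $N,\mathcal U,u$.

Split $b=(b_1,b_2)$ and $\sigma$ according to $x=(z,q)$. Since $\sigma$ is lower triangular, there is $w\in L^2$ with

$$
\dot q=b_2(x,u)+\sigma_{21}(x)\sigma_{11}(x)^{-1}(\dot z-b_1(x,u))+\sigma_{22}(x)w,\tag{3.1}
$$

and

$$
H=H_0(x_0)+\tfrac12\|\sigma_{11}^{-1}(\dot z-b_1)\|^2+\tfrac12\|w\|^2+\tfrac12\|\gamma^{-1}(\dot y-h)\|^2.\tag{3.2}
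$$

The pairs $(q_0,w)$ lie in a fixed bounded set. Its image under $(q_0,w)\mapsto(q_0,\int_0^\cdot w,\|w\|^2)$ is totally bounded, with the uniform norm on the second component. Given $\rho>0$, choose $M$ points $(q_0^\theta,w^\theta)$ of the bounded set whose images form a $\rho$-net. Let $x^{u,\theta}=(z^u,q^\theta)$, where $q^\theta$ solves (3.1) with these data. Then i), ii) and iii) hold.

Fix $u$, and choose $\theta$ so that the image of $(q_0^\theta,w^\theta)$ is within $\rho$ of that of $(q_0,w)$. Since $\|\dot x\|$ is bounded, integration by parts gives

$$\sup_t\Big|\int_0^t\sigma_{22}(x)(w-w^\theta)\,ds\Big|\le C\rho .$$

Gronwall's inequality, with the weight $C(1+|\dot z|+|w^\theta|)$, then gives $\sup_t|x_t^{u,\theta}-x_t|\le C\rho$. By (3.2), replacing $x$ with $x^{u,\theta}$ lowers $J$ by at most $\eta/2$ if $\rho$ is small. The choice of $\rho$ is independent of $N,\mathcal U,u$, and iv) follows. ∎

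## 4 The small parameter limit

### 4.1 The model

Let $0<\varepsilon\le1$, and let $\Delta$ be either $0$ or $T$ divided by a positive integer. We work on the space of continuous paths $(X,Y)$ with $Y_0=0$. Let $\mathcal G_t$ be generated by the $Y_{i\Delta}$ with $i\Delta\le t$ if $\Delta>0$, and by $(Y_s)_{s\le t}$ if $\Delta=0$.

An admissible control is a $U$-valued, $(\mathcal G_t)$-progressively measurable process $u$. The law $P^u$ of (1.1) is obtained by Girsanov's theorem from the law of the system without drifts. The initial state has density

$$\mu^\varepsilon(x)=e^{-H_0(x)/\varepsilon}\Big/\int e^{-H_0/\varepsilon}.$$

We define $J^\varepsilon(u)$ by (1.2) under $P^u$, and $V^{\varepsilon,\Delta}$ as its infimum. Clearly $V^{\varepsilon,0}\le V^{\varepsilon,\Delta}$.

Call $u$ *simple* if, for some $\tau=T/N$, its $i$-th piece is $\mathcal G_{i\tau}$-measurable and takes finitely many values. If $\Delta>0$ we require $\tau=\Delta$. The infimum may be restricted to simple controls; see the Appendix.

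For a deterministic step control $u$, the Freidlin–Wentzell theorem says that $(X,Y)$ satisfies the large deviation principle with good rate function $H(\cdot;u)$. With Varadhan's lemma this gives, for every closed set $F$ of paths,

$$
\limsup_{\varepsilon\to0}\varepsilon\log E^u\big[e^{G(X;u)/\varepsilon};(X,Y)\in F\big]\le\sup_FJ(\cdot;u).\tag{4.1}
$$

See [7, Sections 4.3 and 5.6]. The random initial state is covered by the uniformity of that theorem over compact sets of initial points.

Finally, define the time scales

$$
\ell_j=\varepsilon^{-1}(\varepsilon\Delta)^{2^{-j}},\qquad\text{so that}\qquad\ell_0=\Delta,\quad\ell_j=\varepsilon\ell_{j+1}^2.\tag{4.2}
$$

They increase with $j$ when $\varepsilon\Delta\le1$. The condition in (1.4) reads $\varepsilon\ll\ell_k\ll1$.

### 4.2 Estimation from the samples

In this subsection $\Delta>0$, controls are deterministic, and (1.1) is solved in the strong sense. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants may depend on $p$ and on the level $j$.

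**Lemma 4.1** *Let $j\ge1$ and $\ell_j\le1$. There is a multiple $L\asymp\ell_{j-1}$ of $\Delta$ with the following property. For each $f\in\mathcal F_j$ there are a polynomial $S_f$ in the increments of $Y$ over the sampling intervals in $[0,L]$, and a measurable random field $\Psi_f(x)$ determined by $(W,W')$ on $[0,L]$, such that for every $p\ge2$*

$$
E\Psi_f(x)=f(x),\qquad\|\Psi_f(x)\|_p\le C,\qquad\|\Psi_f(x)-\Psi_f(x')\|_p\le C|x-x'|,\tag{4.3}
$$

$$
\|S_f-\Psi_f(x)\|_p\le C\ell_j\qquad\text{when }X_0=x.\tag{4.4}
$$

*The polynomial and the field do not depend on the control.*

*Proof.* For $j=1$ take $L=\Delta$. Let $S_f$ and $\Psi_f(x)$ be the entries of

$$\frac{Y_\Delta Y_\Delta^\top}{\varepsilon\Delta}\qquad\text{and}\qquad\frac{(\gamma(x)W'_\Delta)(\gamma(x)W'_\Delta)^\top}{\Delta}.$$

Then (4.3) is clear, and (4.4) follows from

$$\big\|Y_\Delta/\sqrt{\varepsilon\Delta}-\gamma(x)W'_\Delta/\sqrt\Delta\big\|_p\le C\big(\sqrt{\Delta/\varepsilon}+\Delta+\sqrt{\varepsilon\Delta}\big)\le C\ell_1 .$$

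Assume the statement for $j$, and let $\ell_{j+1}\le1$, that is, $\ell_j\le\varepsilon$. For functions in $\mathcal F_j$ we keep the same polynomials and fields. It remains to treat $\Gamma(f,f')$ with $f,f'\in\mathcal F_j$. Put $N=\lceil(\varepsilon\ell_j)^{-1}\rceil$ and $s=\sqrt{\varepsilon NL}$. By (4.2),

$$
NL\asymp\ell_j,\qquad s\asymp N^{-1/2}\asymp\sqrt{\varepsilon\ell_j},\qquad\ell_j/s\asymp\ell_{j+1}.\tag{4.5}
$$

The new length is $4NL$. Divide the windows $[iL,(i+1)L]$, $0\le i<4N$, into four consecutive groups of $N$. Let $S_{f,i}$ and $\Psi_{f,i}$ be formed from the increments in window $i$, and put $\xi_{f,i}=\Psi_{f,i}-f$. A bar with index $q\in\{1,2,3,4\}$ denotes the average over group $q$. In particular $\bar W_q$ is the average of the $W_{iL}$. Below, $O(\cdot)$ refers to every $L^p$ norm.

For $t\le4NL$ we have $X_t-x=O(s)$. With $c_f=\sigma^\top\nabla f$, Itô's formula gives

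$$f(X_t)=f(x)+\sqrt\varepsilon\,c_f(x)\cdot W_t+O(\ell_j).$$

By the Markov property and (4.4),

$$S_{f,i}=f(X_{iL})+\xi_{f,i}(X_{iL})+O(\ell_j).$$

By (4.3), the variables $\xi_{f,i}(X_{iL})-\xi_{f,i}(x)$ are martingale differences of size $O(s)$. By Burkholder's inequality, their average over a group is $O(sN^{-1/2})=O(\ell_j)$. Therefore

$$
\bar S_{f,q}=f(x)+\sqrt\varepsilon\,c_f(x)\cdot\bar W_q+\bar\xi_{f,q}(x)+O(\ell_j).\tag{4.6}
$$

Define

$$S_{\Gamma(f,f')}=s^{-2}(\bar S_{f,4}-\bar S_{f,1})(\bar S_{f',3}-\bar S_{f',2}),\qquad\Psi_{\Gamma(f,f')}(x)=Z(x)Z'(x),$$

where

$$
\begin{aligned}
Z&=s^{-1}\big[\sqrt\varepsilon\,c_f\cdot(\bar W_4-\bar W_1)+\bar\xi_{f,4}-\bar\xi_{f,1}\big],\\
Z'&=s^{-1}\big[\sqrt\varepsilon\,c_{f'}\cdot(\bar W_3-\bar W_2)+\bar\xi_{f',3}-\bar\xi_{f',2}\big].
\end{aligned}
$$

By (4.3), (4.5) and Burkholder's inequality, $Z$ and $Z'$ are bounded and Lipschitz in $x$ in every $L^p$. By Hölder's inequality, so is their product. Moreover, (4.5) and (4.6) give (4.4) with $\ell_{j+1}$ in place of $\ell_j$.

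It remains to compute the mean. The variable $Z'$ is centered and depends only on the increments in groups 2 and 3. The variable $Z$ is $s^{-1}\sqrt\varepsilon\,c_f\cdot(W_{3NL}-W_{NL})$ plus a term that depends only on the increments in groups 1 and 4. Also, $\bar W_3-\bar W_2$ is an average of increments of $W$ over subintervals of $[NL,3NL]$ of length $NL$. Hence

$$
E[ZZ']=c_f\cdot c_{f'}+s^{-2}\sqrt\varepsilon\,E\big[c_f\cdot(W_{3NL}-W_{NL})\,(\bar\xi_{f',3}-\bar\xi_{f',2})\big].
$$

The windows are independent and identically distributed, so the contributions of groups 2 and 3 to the last term cancel. Finally, $c_f\cdot c_{f'}=\Gamma(f,f')$. ∎

**Proposition 4.2** *Let $k\ge0$, and let $\varepsilon\to0$ with $\Delta>0$ and $\ell_k\to0$. For every $t\in(0,T]$ and $\rho>0$ there are $\mathcal G_t$-measurable random vectors $O_t$ such that, for every deterministic control $u$,*

$$\varepsilon\log P^u\big(|O_t-(Y_t,\Phi_k(X_t))|>\rho\big)\to-\infty .$$

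*Proof.* The coefficients are bounded. So the probability that $(X,Y)$ oscillates by more than a fixed amount on a given interval of length $C\ell_k$ is at most $Ce^{-c/(\varepsilon\ell_k)}$. In particular, the last sample is a suitable estimate of $Y_t$.

Let $k\ge1$ and $f\in\mathcal F_k$. Apply Lemma 4.1 on $N=\lceil(\varepsilon\ell_k)^{-1}\rceil$ consecutive windows ending at the last sampling time not later than $t$. They lie in $[t-C\ell_k,t]$. Truncate each statistic at $\pm\kappa$ and take the average.

By (4.3) and (4.4), the conditional mean of a truncated statistic, given the past of its window, is within $C/\kappa+C\ell_k$ of $f(X)$ at the start of that window. Fix $\kappa$ large. By Azuma's inequality, the average differs from the average of the conditional means by more than a fixed amount with probability at most $2e^{-cN}$. Since $\varepsilon N\to\infty$, this and the oscillation bound prove the statement. ∎

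### 4.3 Small parameter limit

We can now state the main result.

**Theorem 1** *Let Assumption A hold, let $k\ge0$, and let $\varepsilon\to0$ with $\Delta=\Delta(\varepsilon)$.*

*i) If $\Delta=o(\varepsilon^{2^k-1})$, then $\limsup V^{\varepsilon,\Delta}\le V_k$.*

*ii) If $\varepsilon^{2^{k+1}-1}=o(\Delta)$, and either $k=0$ or Assumption B holds, then $\liminf V^{\varepsilon,\Delta}\ge V_k$.*

*iii) For any $\Delta$, $\liminf V^{\varepsilon,\Delta}\ge V(\mathrm{id})$. Under Assumption B, $\liminf V^{\varepsilon,\Delta}\ge V_m$.*

*In particular, under Assumptions A and B the limit (1.4) holds. Moreover, $V^{\varepsilon,\Delta}\to V_m$ whenever $\Delta=o(\varepsilon^{2^m-1})$, which includes $\Delta=0$.*

**Remark 4.3** Two limits do not require Assumption B. If $\varepsilon\ll\Delta\ll1$, the limit is $V_0$. If $\Phi_k$ is injective and $\Delta=o(\varepsilon^{2^k-1})$, the limit is the state feedback value $V(\mathrm{id})$, whatever $h$ is. At a threshold $\Delta\asymp\varepsilon^{2^k-1}$ with $k\ge1$, and under Assumption B, the theorem says only that all limit points lie in $[V_k,V_{k-1}]$.

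The lower bounds come from the next proposition, which is proved after the theorem. In it, $0=n_0\le\dots\le n_k\le n$ are arbitrary integers and $\pi_j$ are the corresponding projections.

**Proposition 4.4** *Suppose that one of the following holds.*

*(a) $\gamma$ and the first $n_k$ rows of $\sigma$ depend only on $\pi_kx$.*

*(b) $\Delta>0$ and $\varepsilon/\ell_k\to0$. If $k\ge1$, then $\gamma$ depends only on $\pi_1x$, and for $1\le j<k$ the first $n_j$ rows of $\sigma$ depend only on $\pi_{j+1}x$.*

*Then $\liminf_{\varepsilon\to0}V^{\varepsilon,\Delta}\ge V(\pi_k)$.*

*Proof of Theorem 1.* Part ii) follows from Lemma 2.2 and case (b). Part iii) follows from case (a), applied to the identity and to $\pi_m=\pi_{m+1}$.

We prove i). The hypothesis is $\ell_k\to0$. Since $V^{\varepsilon,0}\le V^{\varepsilon,\Delta}$, we may assume $\Delta>0$. Fix $v>V_k$, and take $N,\nu,\beta$ from Proposition 3.1 with $\Phi=\Phi_k$.

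Apply Proposition 4.2 at the times $l\delta$ with $\rho=1/(4\nu)$. Round the estimates measurably to rational vectors, with error at most $1/(4\nu)$. This gives a random record $r$, and $\beta(r)$ is an admissible control. Let $D$ be the event that

$$|r_l-(Y_{l\delta},\Phi_k(X_{l\delta}))|\le1/(2\nu)\quad\text{for all }l.$$

Then $\varepsilon\log P^u(D^c)\to-\infty$ for each deterministic $u$.

On $\{\beta(r)=u\}$ the Girsanov densities of $P^{\beta(r)}$ and $P^u$ agree. Summing over the finitely many values $u$ of $\beta$, we get

$$
e^{J^\varepsilon(\beta(r))/\varepsilon}\le\sum_u\Big(e^{C/\varepsilon}P^u(D^c)+E^u\big[e^{G(X;u)/\varepsilon};D,\ \beta(r)=u\big]\Big).
$$

Consider the paths whose observation is within $1/(2\nu)$, at all the times $l\delta$, of some record that $\beta$ maps to $u$. Let $F_u$ be the closure of this set. It does not depend on $\varepsilon$.

Every path in $F_u$ is fitted by a record that $\beta$ maps to $u$. Hence $J(\cdot;u)<v$ on $F_u$. By (4.1), $\limsup J^\varepsilon(\beta(r))\le v$, and i) follows. ∎

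*Proof of Proposition 4.4.* In case (a) it is enough to take $\Delta=0$. Fix $\eta\in(0,1)$, and let $R,M$ be given by Proposition 3.2 for $\pi_k$. Fix a small $\varepsilon$ and a simple control with mesh $\tau$. Let $(x^{u,\theta},y^u)$ be the paths of Proposition 3.2 for the finite set of its pieces.

All estimates below are uniform in this control. We write $x^j$ for the block of coordinates $n_{j-1}+1,\dots,n_j$, and $\sigma^j$ for the corresponding rows of $\sigma$.

*Step 1: an observation common to all $\theta$.* Take a probability space with measure $Q$, carrying independent $W$, $W'$ and $\Xi$, where $\Xi$ is uniform on $[-1,1]^n$. We construct a control $u$ and processes $\zeta,\hat Y$, one interval at a time.

At time $i\tau$, let $u_i$ be the piece that the given control prescribes for the observation $\hat Y$. In particular, $u_0$ is deterministic. By Proposition 3.2 iii), this determines $z=z^u$ and $y=y^u$ on the next interval. On that interval, solve

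$$
d\zeta=\dot z\,dt+\sqrt\varepsilon\,\hat\sigma(\zeta)\,dW,\qquad d\hat Y=\dot y\,dt+\sqrt\varepsilon\,\hat\gamma(\zeta)\,dW'.\tag{4.7}
$$

The initial values are $\zeta_0=z_0+\varepsilon\pi_k\Xi$ and $\hat Y_0=0$.

In case (a), $\hat\sigma$ consists of the rows $\sigma^1,\dots,\sigma^k$, and $\hat\gamma=\gamma$. In case (b), we replace the last block $\sigma^k$ by zero, and we take $\hat\gamma=\gamma$ if $k\ge1$ and $\hat\gamma=I$ if $k=0$. By hypothesis these coefficients are functions of $\zeta$.

Nothing so far involves $\theta$. By Proposition 3.2 iv), there is therefore a deterministic $\theta$ such that

$$
Q\big(J(x^{u,\theta},y^u;u)\ge V(\pi_k)-\eta\big)\ge1/M.\tag{4.8}
$$

Put $x=x^{u,\theta}$. This process is adapted, and $x_0$ is deterministic.

*Step 2: a state that imitates the observation.* Let

$$
dX=(\dot x-K)\,dt+\sqrt\varepsilon\,\sigma(X)\,dW,\qquad X_0=x_0+\varepsilon\Xi.
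$$

In case (a), take $K=0$. Then $\pi_kX=\zeta$ by pathwise uniqueness, so $\hat\gamma(\zeta)=\gamma(X)$.

In case (b), put $D^j=X^j-\zeta^j$ and

$$K^j=\ell_j^{-1}\,\frac{D^j}{\max(1,|D^j|)},\qquad1\le j\le k.$$

The remaining coordinates of $K$ are zero. With $\lambda=\varepsilon/\ell_k$ and $\hat a=\hat\gamma\hat\gamma^\top$, we claim that

$$
E\int_0^T|K|^2dt+\frac\varepsilon\Delta\,E\int_0^T|a(X)-\hat a(\zeta)|^2dt\le C\lambda.\tag{4.9}
$$

For $k=0$ this is immediate. For $k\ge1$, set

$$e_j=E\int_0^T\min(1,|D^j|^2)\,dt,\qquad E_j=e_1+\dots+e_j.$$

We have $D^j_0=0$ and

$$dD^j=-K^j\,dt+\sqrt\varepsilon\,\big(\sigma^j(X)-\hat\sigma^j(\zeta)\big)\,dW.$$

For $j<k$, the matrix $\sigma^j$ is a bounded Lipschitz function of the first $j+1$ blocks. Itô's formula for $|D^j|^2$ therefore gives

$$e_j\le C\varepsilon\ell_jE_{j+1}\quad(j<k),\qquad e_k\le C\varepsilon\ell_k.$$

The $\ell_j$ increase and $E_k\le kT$. Hence $E_k\le C\varepsilon\ell_k$, and $E_j\le C\varepsilon\ell_jE_{j+1}$ for $j<k$. Using (4.2) repeatedly,

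$$E_j\le C\prod_{i=j}^k(\varepsilon\ell_i)=C\lambda\ell_j^2 .$$

Now $E\int|K^j|^2dt=\ell_j^{-2}e_j\le C\lambda$. Since $a$ depends only on the first block, the second term of (4.9) is at most

$$C\frac\varepsilon\Delta\,e_1\le C\lambda\,\frac{\varepsilon\ell_1^2}{\Delta}=C\lambda .$$

This proves (4.9). In both cases, then, $\|K\|\to0$ and $\sup_t|X_t-x_t|\to0$ in probability.

*Step 3: change of measure.* We define a weight $\Lambda=\Lambda_0\Lambda_1\Lambda_2$ that restores the true dynamics. Put $\Lambda_0=(2\varepsilon)^n\mu^\varepsilon(X_0)$ and

$$
\Lambda_1=\exp\Big(-\frac1{\sqrt\varepsilon}\int_0^Tw\cdot dW-\frac1{2\varepsilon}\|w\|^2\Big),\qquad w=\sigma(X)^{-1}(\dot x-K-b(X,u)).
$$

In case (a), let $\Lambda_2$ be the same expression with $W'$ in place of $W$, and with

$$v=\gamma(X)^{-1}(\dot y-h(X,u))$$

in place of $w$. For fixed $\varepsilon$, the norms $\|w\|$ and $\|v\|$ have deterministic bounds, so Girsanov's theorem applies.

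In case (b), let $\hat m_i,\hat a_i,m_i,a_i$ be the averages of $\dot y,\hat a(\zeta),h(X,u),a(X)$ over $[i\Delta,(i+1)\Delta]$. Condition on the past at time $i\Delta$ and on $W$ over this interval. Then $X$ and $\zeta$ are known on the interval, and the increment of $\hat Y$ has law $\mathcal N(\Delta\hat m_i,\varepsilon\Delta\hat a_i)$. In the true model the corresponding law is $\mathcal N(\Delta m_i,\varepsilon\Delta a_i)$. Let $\Lambda_2$ be the product over $i$ of the ratio of the second density to the first, evaluated at the increment of $\hat Y$.

Apply these changes of measure one interval at a time. Under $\Lambda Q$, the state $X$ and the observed data of $\hat Y$ have the law of the true controlled system, restricted to $X_0\in x_0+[-\varepsilon,\varepsilon]^n$. Therefore

$$
e^{J^\varepsilon(u)/\varepsilon}\ge E_Q\big[\Lambda\,e^{G(X;u)/\varepsilon}\big].\tag{4.10}
$$

*Step 4: the cost of the change of measure.* Here $o(1)$ denotes a term that tends to zero in $Q$-probability. Since $\int e^{-H_0/\varepsilon}\le\int e^{-H_0}$ and $E\|w\|^2\le C$,

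$$-\varepsilon\log\Lambda_0\le H_0(x_0)+o(1),\qquad-\varepsilon\log\Lambda_1=\tfrac12\|w\|^2+o(1).$$

We claim that

$$
-\varepsilon\log\Lambda_2\le\tfrac12\|v\|^2+o(1).\tag{4.11}
$$

This is clear in case (a). In case (b), write the increment of $\hat Y$ as $\Delta\hat m_i+\sqrt{\varepsilon\Delta}\,\omega_i$, so that $\omega_i$ is conditionally $\mathcal N(0,\hat a_i)$. With $p_i=\hat m_i-m_i$,

$$
\begin{aligned}
-\varepsilon\log\Lambda_2={}&\frac\Delta2\sum_ip_i^\top a_i^{-1}p_i+\sqrt{\varepsilon\Delta}\sum_ip_i^\top a_i^{-1}\omega_i\\
&+\frac\varepsilon2\sum_i\Big(\omega_i^\top(a_i^{-1}-\hat a_i^{-1})\omega_i+\log\frac{\det a_i}{\det\hat a_i}\Big).
\end{aligned}
$$

The map $(p,a)\mapsto p^\top a^{-1}p$ is jointly convex. By Jensen's inequality, the first term is at most $\frac12\|v\|^2$. The second is a sum of martingale differences, with variance at most $C\varepsilon$.

In the third term, the expression in parentheses has conditional mean

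$$\operatorname{tr}(a_i^{-1}\hat a_i)-d-\log\det(a_i^{-1}\hat a_i).$$

This mean is nonnegative. Both it and the conditional variance are at most $C|a_i-\hat a_i|^2$, because the matrices range in a compact set of positive definite matrices. By (4.9) and Jensen's inequality,

$$\varepsilon\sum_iE|a_i-\hat a_i|^2\le C\lambda.$$

So the third term has $L^1$ norm at most $C(\lambda+\sqrt{\varepsilon\lambda})$, and (4.11) follows.

By Step 2 and the bound $R$ on the paths, we may now drop $K$ and replace $X$ by $x$ in $\|w\|^2$, $\|v\|^2$ and $G$, with error $o(1)$. This gives

$$G(X;u)+\varepsilon\log\Lambda\ge J(x,y;u)-o(1).$$

By (4.8), the left side is at least $V(\pi_k)-2\eta$ with probability at least $1/(2M)$. This holds for all $\varepsilon$ below a threshold that does not depend on the control. By (4.10),

$$J^\varepsilon(u)\ge V(\pi_k)-2\eta-\varepsilon\log(2M).$$

Take the infimum over simple controls, and let $\varepsilon\to0$ and then $\eta\to0$. ∎

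### 4.4 The steps of the staircase

Each of the thresholds can change the value.

**Example 4.5** Fix $m\ge1$. Take $n=m$, $d=1$, $b=h=0$ and $U=[-1,1]^m$. With $\phi(s)=2+\tanh s$, let

$$a(x)=\phi(x^1),\qquad A(x)=\operatorname{diag}\big(\phi(x^2),\dots,\phi(x^m),1\big).$$

Here superscripts denote coordinates. Let $\chi$ be the projection of $\mathbb R$ onto $[-1,1]$, and put

$$g(x,u)=\sum_{j=1}^m|\chi(x^j)-u^j|,\qquad g_T=0,\qquad H_0(x)=\operatorname{dist}(x,U)^2 .$$

By induction, the functions in $\mathcal F_j$ depend only on the first $\min(j,m)$ coordinates. Let $f_1=a$ and $f_{j+1}=\Gamma(f_j,f_j)$. For $j<m$,

$$\partial_{j+1}f_{j+1}=(\partial_jf_j)^2\,\phi'(x^{j+1})>0.$$

So $f_1,\dots,f_j$ determine the first $j$ coordinates, and Assumption B holds with $n_j=\min(j,m)$.

We claim that $V_k=(m-k)T$ for $0\le k\le m$. For the upper bound, let the controller use $u^j=\chi(x^j_{i\tau})$ on the $i$-th interval when $i\ge1$ and $j\le k$, and zero otherwise. The payoff is at most

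$$(m-k)T+C\tau(1+\|\dot x\|)-\|\dot x\|^2/6\le(m-k)T+O(\tau).$$

For the lower bound, take $y=0$ and the two constant paths whose first $k$ coordinates vanish and whose other coordinates are all $1$ or all $-1$. Both have $H=0$, and they give the same observation. Their average cost is at least $(m-k)T$ under any control.

Thus, if $\Delta\asymp\varepsilon^s$ with $s>0$ and $1+s$ is not a power of $2$,

$$\lim_{\varepsilon\to0}V^{\varepsilon,\Delta}=T\,\big(m-\lfloor\log_2(1+s)\rfloor\big)^+ .$$

Under continuous observation the limit is $0$, whereas the output feedback game has value $mT$.

## 5 The case of constant sensor noise

In the classical formulation the strategies have no delay. Call a map $\alpha$ from paths $y$ to controls *nonanticipative* if, for every $t$, the control $\alpha(y)$ on $[0,t]$ depends only on $y$ on $[0,t]$. The following is the limit derived formally in [14], under our assumptions on the coefficients.

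**Theorem 2** *Let Assumption A hold, with $\gamma$ constant and $h$ independent of $u$. If $\varepsilon\to0$ and $\Delta\to0$ at any relative rate, including $\Delta=0$, then*

$$
V^{\varepsilon,\Delta}\longrightarrow\inf_{\alpha\ \mathrm{nonanticipative}}\ \sup_{(x,y)\in\mathcal P}J(x,y;\alpha(y)).
$$

*Proof.* Assumption B holds with $m=0$, so the limit is $V_0$ by Theorem 1. The strategies of Definition 2.3 are nonanticipative. Hence $V_0$ is at least the right side.

Conversely, let $\alpha$ be nonanticipative. Put $\tau=T/N$ and $y^\tau_t=y_{(t-\tau)^+}$. Then $y\mapsto\alpha(y^\tau)$ is a strategy in the sense of Definition 2.3.

We have $|x_{t+\tau}-x_t|\le\sqrt\tau\,\|\dot x\|$. A change of variable therefore gives, on every bounded subset of $\mathcal P$,

$$\|\gamma^{-1}(\dot y^\tau-h(x))\|^2\le\|\gamma^{-1}(\dot y-h(x))\|^2+C\sqrt\tau .$$

On such a set,

$$J(x,y;\alpha(y^\tau))\le J(x,y^\tau;\alpha(y^\tau))+C\sqrt\tau .$$

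By (P1), paths outside a fixed bounded set do not affect the supremum. Letting $\tau\to0$, we find that $V_0$ is at most the worst payoff of $\alpha$. ∎

## 6 Appendix

### 6.1 Proof of Lemma 2.2

The matrix $a$, and hence its Cholesky factor, depends only on $\pi_1x$.

Let $j\ge1$, and write $\Phi_j=\varphi\circ\pi_j$, where $\varphi$ is smooth and injective. Every nonempty open set contains a point near which $D\varphi$ has constant rank. By the rank theorem and injectivity, that rank is $n_j$. So $D\varphi$ has full column rank on a dense set.

Let $A_j$ be the leading $n_j\times n_j$ block of $A$. The entries of $D\varphi\,A_j\,D\varphi^\top$ belong to $\mathcal F_{j+1}$. Hence $\pi_{j+1}x=\pi_{j+1}x'$ implies $A_j(x)=A_j(x')$ when $\pi_jx$ is in the dense set. Perturbing the first $n_j$ coordinates of $x$ and $x'$ equally gives the same conclusion in general.

The first $n_j$ rows of $\sigma$ are the Cholesky factor of $A_j$ followed by zeros. This proves the lemma. ∎

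### 6.2 Reduction to simple controls

Fix $\varepsilon$ and $\Delta$. Suppose that admissible controls converge in measure with respect to the product of Lebesgue measure and the law of the system without drifts. The drifts are bounded and continuous, so the Girsanov densities converge in probability. They have mean one, and thus converge in $L^1$. Since $G$ is bounded and also converges in probability, $J^\varepsilon$ converges. It remains to show that simple controls are dense.

If $\Delta>0$, the $i$-th piece of an admissible control is a $\mathcal G_{i\Delta}$-measurable element of a separable metric space. It can therefore be approximated by elements with finite range.

If $\Delta=0$, first project the control on a finite net of $U$. Then, on each interval of length $\tau$, use the value that was used longest in the preceding interval, and use a fixed value on the first one. By Lebesgue's differentiation theorem, these simple controls converge to the projected control as $\tau\to0$. ∎
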